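\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\arccosh}{arccosh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp Limits on the Order of Moments in Method of Moments Estimation for Affine Stochastic Volatility Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine how many moments can be used to estimate the Heston model from $N$ returns. The generalized method of moments, with all moments up to order $c\log N$ and an estimated weighting matrix, has two sharp thresholds. Below an explicit constant $c_1\in(1/4,1/\pi]$ it attains its efficiency bound. Above $c_1$ its specification test rejects the true model. The estimator stays consistent up to a second constant $c_2\in(0.89,1.2)$ and is inconsistent beyond it. We then show that the breakdown is avoidable. An explicit estimator whose weights are computed from the model attains the Cram\'er--Rao bound, however fast the order grows. The results extend to identified models with several factors and normal price jumps.
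\end{abstract}
\emph{keywords}: stochastic volatility; Heston model; method of moments; many moments; weighted potential theory.\\
MOS subject classification: 62F12; 62M05; 41A17.

\section{Introduction}
Affine stochastic volatility (SV) models, such as those of \citet{heston} and \citet{bates}, are standard tools for pricing derivatives. They are hard to fit to returns because the variance is latent. Likelihood methods have to integrate out the variance path by simulation or numerical filtering; see \citet{huang} for a recent account. Moment methods avoid this step, and \citet{wu} give a recursion that produces return moments of every order in closed form. Their estimator nevertheless stops at order three. They identify the bias that comes with higher orders as the main weakness of the method. This raises three questions: how high can the order be, what goes wrong beyond that point, and can it be repaired?

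Existing work points in two directions. The generalized method of moments (GMM) of \citet{hansen} approaches full efficiency when the moments span the score \citep{gallant,carrasco}. Asymptotic theory also allows the number of moments to grow like a power of the sample size $N$ \citep{koenker,donald,nwind}. However, that theory needs bounds on the standardized moment functions which high powers of returns do not satisfy. Simulations show that estimated weights cause serious bias \citep{altonji}, and that adding moments can damage inference in SV models \citep{andersen}.

The closest theoretical results concern sample moments rather than estimators. \citet{kagan} ask how many moments a sample can estimate. \citet{benarous} find separate critical orders for the law of large numbers and the central limit theorem for a single high power. \citet{basse} show that the Gaussian approximation of Hermite moments deteriorates exponentially with the order. \citet{cohen} control empirical Gram matrices through the size of orthonormal polynomials, an idea we use below. To our knowledge, no sharp threshold is known for the GMM estimator or its test, even for independent data.

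In this paper, we find these thresholds. Consider GMM based on all monomials of degree at most $p\sim c\log N$ in a window of consecutive returns. It is efficient when $c<c_1$. When $c_1<c<c_2$ it is still consistent, but its $J$ statistic grows like a power of $N$, whose exponent we determine. When $c>c_2$ it is inconsistent, although the model is strongly identified and the number of moments is only a power of $\log N$. When the number of moments is a power of $N$, it moves to the boundary of the parameter set. In contrast, a one-step correction of the estimator of \citet{wu}, with weights computed from closed-form moments, attains the Cram\'er--Rao bound with no upper limit on $p$.

The mechanism is simple. The sample fills only a region of size $\log N$, so an estimated weighting matrix does not penalize a polynomial for being large outside that region. The expectation of the polynomial under the model does depend on those values. Once they dominate, GMM reduces the mismatch by choosing tails that are too light. The potential theory of \citet{saff} determines exactly when this happens.

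Section 2 sets up the model and the properties of returns that we need. Section 3 contains the two main theorems, Section 4 evaluates the thresholds, and Section 5 concludes. Supporting calculations and extensions are in the appendices.

\section{Affine Stochastic Volatility Model}
\subsection{Baseline model}
Our baseline is the stationary Heston model
\[
d\log s(t)=(\mu-v(t)/2)\,dt+\sqrt{v(t)}\,dw^s(t),\qquad
dv(t)=k(\theta-v(t))\,dt+\sigma_v\sqrt{v(t)}\,dw^v(t),
\]
where the two Wiener processes have correlation $\rho$. Only the returns $y_i\triangleq\log s(ih)-\log s((i-1)h)$ are observed, and $h$ is fixed. The parameter $\vt=(\mu,k,\theta,\sigma_v,\rho)$ ranges over a compact subset $\Theta$ of the region
\[
k,\theta,\sigma_v>0,\quad |\rho|<1,\quad \sigma_v^2<2k\theta,\quad 4k\rho<\sigma_v,\quad \rho\sigma_v<k.
\]
The last two conditions are automatic when $\rho\le0$. The true value $\vt_0$ is interior to $\Theta$. Symbols without a parameter subscript refer to $\vt_0$, and $C$ denotes a constant that may change from line to line.

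\subsection{Moments and tails of returns}
Let $Z_i\triangleq(y_i,\dots,y_{i+L-1})$ be a window of $L$ returns, with density $f_\vt$. Let $\cP_p$ be the polynomials of total degree at most $p$ on $\R^L$. Write $\cI_n(\vt)$ for the Fisher information in $n$ consecutive returns, and $\partial$ for differentiation in $\vt$. We use the model only through the following proposition, proved in Appendix A.

\begin{proposition}\label{p:model}
The following hold for each fixed $L$.
\begin{itemize}
\item[(A1)] There is $\lambda<1$ such that, for all $\vt\in\Theta$, the maximal correlation between $(y_i)_{i\le0}$ and $(y_i)_{i>j}$ is at most $\lambda^j$.
\item[(A2)] There is a jointly continuous function $H_\vt(z)$, convex and positively homogeneous in $z$ and positive for $z\ne0$, such that for every $\eps>0$, uniformly in $\vt\in\Theta$ and $z$,
\[
f_\vt(z)\ge C_\eps^{-1}e^{-(1+\eps)H_\vt(z)},\qquad
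|\partial^jf_\vt(z)|\le C_\eps e^{-(1-\eps)H_\vt(z)}\quad(j=0,1,2).
\]
\item[(A3)] The vector $m_3(\vt)$ of moments of $(y_1,y_2,y_3)$ of order at most three satisfies $|\vt-\vt_0|\le C|m_3(\vt)-m_3(\vt_0)|$ on $\Theta$.
\item[(A4)] For every interior $\vt$ there are $\vt'\in\Theta$ and $\delta>0$ with $H_{\vt'}\ge(1+\delta)H_\vt$.
\item[(A5)] For $\vt$ near $\vt_0$, we have $|\cI_n(\vt)|\le Cn$ and $|\cI_n(\vt)-\cI_n(\vt_0)|\le Cn^{3/2}|\vt-\vt_0|$. The laws of $n$ returns satisfy $\mathrm{KL}(\PP_{\vt_0}\|\PP_\vt)\le Cn|\vt-\vt_0|^2$.
\end{itemize}
\end{proposition}

For a function $F$ of consecutive returns, let $F_i$ denote its shifts. Put $\Omega_b(F)\triangleq b^{-1}\var(F_1+\dots+F_b)$, and let $\Omega_\infty(F)$ be the limit as $b\to\infty$.

\begin{lemma}\label{l:var}
There are constants $\kappa_n\to1$ such that, for all $\vt\in\Theta$, all $N$ and all $F$ depending on $n$ consecutive returns, $\var_\vt(\sum_{i\le N}F_i)\le Nn\kappa_n\var_\vt(F)$.
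\end{lemma}
\begin{proof}
Let $j=\lceil\sqrt n\rceil$ and split the sum into residue classes modulo $n+j$. By (A1), a class with $t$ terms has variance at most $t\var_\vt(F)(1+\lambda^j)/(1-\lambda^j)$. Apply the Cauchy--Schwarz inequality to the $n+j$ classes.
\end{proof}

For fixed $L$ and $b\to\infty$ we have, uniformly over $F\in L^2(f)$,
\begin{equation}\label{e:omega}
|\Omega_b(F)-\Omega_\infty(F)|\le\frac{C\var F}b,\quad
\frac{\var F}{4b}\le\Omega_b(F)\le C\var F,\quad
\Omega_\infty(F)\le(1+o(1))\Omega_b(F).
\end{equation}
The first bound follows from (A1). The lower bound follows from $\var F\le\var(F_1-F_{b+1})\le4b\Omega_b(F)$. The last bound is Lemma \ref{l:var} applied to the function $F_1+\dots+F_b$.

Let $\dot F\triangleq\int F\,\partial f$, and for $L\ge3$ define a matrix $V_L$ by
\begin{equation}\label{e:VL}
a^TV_La\triangleq\inf\{\Omega_\infty(F):F\in L^2(f),\ \dot F=a\}.
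\end{equation}
The right side is finite by (A3). It is the square of a quotient of a Hilbert seminorm, hence a quadratic form. A GMM estimator of $a^T\vt$ has an influence function with $\dot F=a$. So $V_L$ is the efficiency bound for all square-integrable moment conditions on $L$ consecutive returns, polynomial or not.

The infimum in \eqref{e:VL} can be taken over polynomials. They are dense in $L^2(f)$ because $f$ has exponential tails, and by (A3) a small error in $\dot F$ can be corrected with a cubic polynomial.

\begin{lemma}\label{l:CR}
The limit $\cI\triangleq\lim\cI_n/n$ exists and is nonsingular. As $L\to\infty$, $V_L$ decreases to the Cram\'er--Rao bound $\cI^{-1}$.
\end{lemma}
\begin{proof}
Clearly $V_L$ decreases to some $V_\infty$, and $\cI_n$ is nonsingular for $n\ge3$ by (A3). The Cram\'er--Rao inequality for the average of $F_1,\dots,F_{n-L+1}$ gives $\limsup_n n\,a^T\cI_n^{-1}a\le a^TV_La$. Conversely, let $F$ be $a^T\cI_n^{-1}$ times the score of $n$ returns. Lemma \ref{l:var} gives $a^TV_na\le\kappa_nn\,a^T\cI_n^{-1}a$. Hence $n\cI_n^{-1}\to V_\infty$, which is nonsingular by (A5).
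\end{proof}

\section{Parameter estimation}
We observe $Z_1,\dots,Z_N$. Write $\ell\triangleq\log N$ and $\overline F\triangleq N^{-1}\sum_iF(Z_i)$. Let $g$ be the vector of all $M=\binom{p+L}{L}-1$ monomials of degree $1$ to $p$ on $\R^L$, and let $m(\vt)\triangleq\E_\vt g(Z_1)$.

\subsection{The critical orders}
Fix $L\ge3$. The thresholds depend on the model only through the asymmetry of its tails,
\[
r\triangleq\max_{z\ne0}H(-z)/H(z)\ge1 .
\]
The first threshold is
\[
c_1\triangleq\frac{\tan\tau}{4\tau}\in\Big(\frac14,\frac1\pi\Big],\qquad \tau\triangleq\frac{\pi}{2(1+r)}.
\]
Let $q(x)\triangleq\max(x,-rx)$ and $\mathcal E\triangleq[-1/r,1]$. For $c>0$, let $U_c$ be the largest subharmonic function on $\mathbb C$ that is at most $q/2$ on $\mathcal E$ and at most $c\log|x|+O(1)$ at infinity. Set
\[
\gamma(c)\triangleq\max_{x\ge1}\,\{U_c(x)-x\}.
\]
The next lemma is proved in Appendix B.

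\begin{lemma}\label{l:U}
The function $U_c$ is continuous, and $U_c\le U_{c'}\le(c'/c)U_c$ for $c<c'$. If $c\le c_1$, then $U_c(x)\le x/2$ for $x\ge0$, with strict inequality for $x>c/c_1$. On $[c_1,\infty)$, $\gamma$ increases continuously and strictly from $-1/2$ to $\infty$.
\end{lemma}

The second threshold $c_2>c_1$ is defined by $\gamma(c_2)=0$.

\subsection{Weights estimated from the sample}
For a polynomial $P$, put $d_i=P(Z_i)-\overline P$ for $1\le i\le N$ and $d_i=0$ otherwise. The estimate of \citet{nwest} with bandwidth $b$ is
\begin{equation}\label{e:NW}
\hat\Omega(P)\triangleq\frac1N\sum_{i,j}\Big(1-\frac{|i-j|}b\Big)_+d_id_j
=\frac1{Nb}\sum_{i\in\mathbb Z}(d_i+\dots+d_{i+b-1})^2\le b\,\overline{P^2}.
\end{equation}
We also write $\hat\Omega$ for the matrix of this quadratic form in the basis $g$. The GMM estimator $\hat\vt$ minimizes over $\Theta$ the criterion
\begin{equation}\label{e:R}
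R_N(\vt)^2\triangleq(\overline g-m(\vt))^T\hat\Omega^{-1}(\overline g-m(\vt))
=\sup\{(\E_\vt P-\overline P)^2:P\in\cP_p,\ \hat\Omega(P)\le1\}.
\end{equation}
Hansen's statistic is $J\triangleq NR_N(\hat\vt)^2$. Since $\hat\Omega$ does not depend on $\vt$, the two-step, iterated and continuously updated versions of this estimator coincide.

Throughout this subsection, $b\to\infty$ and $b=N^{o(1)}$. A random inequality containing $o(\cdot)$ is understood to hold with probability tending to one, for some deterministic $o(\cdot)$, simultaneously for all polynomials and parameters concerned.

Let $K_T\triangleq\{H\le T\}$ and $\|P\|_{(T)}\triangleq\max_{K_T}|P|e^{-H/2}$. The following two lemmas are proved in Appendices B and C.

\begin{lemma}\label{l:poly}
Let $p=O(\ell)$ and $P\in\cP_p$.
\begin{itemize}
\item[(a)] If $p\le cT$, then $|P(z)|\le\|P\|_{(T)}\exp\{TU_c(H(z)/T)\}$ for all $z$.
\item[(b)] $\|P\|_{(\ell)}\le N^{o(1)}\|P\|_{L^2(f)}$.
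\item[(c)] There is a deterministic sequence $T\sim\ell$ with $\|P-P(0)\|_{(T)}\le N^{o(1)}\hat\Omega(P)^{1/2}$.
\item[(d)] If $p/\ell\to c>c_1$, there are a point $z_0$ with $H(z_0)>1$ and deterministic nonnegative $P_N\in\cP_p$ with two properties. On $K_T$, for any $T\sim\ell$, we have $P_N\le N^{o(1)}e^{H/2}$. On the unit ball around $\ell z_0$, we have $P_N\ge N^{\gamma(c)+H(z_0)-o(1)}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:large}
Let $p/\ell\to\infty$ and $p^L\le N^{1-\eta}$ for some $\eta>0$. Put $T=\ell-L\log p$. Let $\|\cdot\|$ be the norm with unit ball $K_1-K_1$, and let $\Lambda(\vt)\triangleq\max_{z\neq0}\|z\|/H_\vt(z)$. Then $\hat\Omega$ is invertible with probability tending to one, and uniformly on $\Theta$,
\[
R_N(\vt)=\Big(\frac{4p\Lambda(\vt)}{eT}\Big)^pe^{o(p)}.
\]
\end{lemma}

We can now state the main result.

\begin{theorem}\label{t:main}
Fix $L\ge3$. Suppose that $p\to\infty$, $p/\log N\to c\in[0,\infty]$, and $p^L\le N^{1-\eta}$ for some $\eta>0$. Then $\hat\Omega$ is invertible with probability tending to one, and the following hold.
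\begin{itemize}
\item[(i)] If $c<c_1$, then $\sqrt N(\hat\vt-\vt_0)\overset{d}{\to}\mathcal N(0,V_L)$ and $J=O_P(M)$.
\item[(ii)] If $c_1<c<c_2$, then $|\hat\vt-\vt_0|\le N^{\gamma(c)+o(1)}\to0$, while $J=N^{1+2\gamma(c)+o(1)}$ with $0<1+2\gamma(c)<1$.
\item[(iii)] If $c>c_2$, then $\PP(|\hat\vt-\vt_0|>\delta)\to1$ for some $\delta>0$, and $J\ge N^{1-o(1)}$. If $c=\infty$, the distance from $\hat\vt$ to the boundary of $\Theta$ tends to zero in probability.
\end{itemize}
Moreover, $J/M\to\infty$ in probability for every $c>c_1$. Hansen's test then rejects the true model with probability tending to one.
\end{theorem}

\begin{proof}
Invertibility follows from Lemmas \ref{l:poly}(c) and \ref{l:large}. We start with three facts. Since $\E e^{(1-\eps)H(Z_1)}<\infty$ for all $\eps>0$, Markov's inequality gives
\begin{equation}\label{e:max}
\max_iH(Z_i)\le(1+o(1))\ell,\qquad\overline{e^H}\le N^{o(1)}.
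\end{equation}
Next, let $F$ range over a deterministic subspace of $L^2(f)$ of dimension $N^{o(1)}$. Lemma \ref{l:var}, applied to an orthonormal basis, gives
\begin{equation}\label{e:mean}
|\overline F-\E F|\le N^{-1/2+o(1)}\|F\|_{L^2(f)}.
\end{equation}
Finally, inserting the monomials of degree at most three in \eqref{e:R} and using (A3) and \eqref{e:NW}, we get
\begin{equation}\label{e:id}
|\vt-\vt_0|\le N^{o(1)}\big(R_N(\vt)+N^{-1/2}\big),\qquad\vt\in\Theta.
\end{equation}

\emph{Step 1: the weighting matrix when $c<c_1$.}
Take $c'\in(c,c_1)$. By Lemma \ref{l:U} there are $\eps,\zeta\in(0,1/4)$ such that $U_{c'}\le1/2-2\zeta$ on $[0,1+\eps]$, and $U_{c'}(x)\le(1/2-2\zeta)x$ for $x\ge1$. Put $B=K_{(1+\eps)\ell}$. By Lemma \ref{l:poly}(a,b) and (A2), for large $N$ every $P\in\cP_p$ with $\E P^2\le1$ satisfies
\[
\max_B|P|\le N^{1/2-\zeta},\qquad\E[P^2;B^c]\le N^{-2\zeta}.
\]
By \eqref{e:R}, we may replace $g$ by an orthonormal basis of the centered polynomials in $\cP_p$. Let $P,P'$ be two basis elements and let $0\le j<b$. By \eqref{e:max}, with probability tending to one, the averages $N^{-1}\sum_iP(Z_i)P'(Z_{i+j})$ are unchanged when $P$ and $P'$ are multiplied by $1_B$.

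After this truncation, each average has variance at most $CbN^{-2\zeta}$, by Lemma \ref{l:var}. Its mean is within $2N^{-\zeta}+b/N$ of $\E[P(Z_1)P'(Z_{1+j})]$. Centering at the sample means contributes $N^{-1+o(1)}$. There are only $N^{o(1)}$ triples $(P,P',j)$, so $|\hat\Omega-\Omega_b|\le N^{-\zeta+o(1)}$. By \eqref{e:omega}, the eigenvalues of $W\triangleq\Omega_b^{-1}$ lie in $[1/C,4b]$. Hence
\[
|\hat\Omega^{-1}-W|\le N^{-\zeta+o(1)}.
\]

\emph{Step 2: proof of (i).}
In this basis $m(\vt_0)=0$ and $|\overline g|\le N^{-1/2+o(1)}$. Thus $R_N(\hat\vt)\le R_N(\vt_0)\le N^{-1/2+o(1)}$, and \eqref{e:id} gives $|\hat\vt-\vt_0|\le N^{-1/2+o(1)}$.

By (A2), $\int|\partial^jf_\vt|^2/f$ is bounded near $\vt_0$ for $j=1,2$. By Bessel's inequality, the first two derivatives of $m$ are then bounded there, uniformly in $p$. Put $G=\partial m(\vt_0)$. By (A3), the eigenvalues of $G^TWG$ are bounded away from zero. The first-order condition for $\hat\vt$ therefore gives
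\[
\hat\vt-\vt_0=(G^TWG)^{-1}G^TW\overline g+o_P(N^{-1/2}).
\]
Fix a vector $a$. By the Gauss--Markov theorem, $F^*\triangleq a^T(G^TWG)^{-1}G^TWg$ minimizes $\Omega_b(F)$ among $F\in\cP_p$ with $\dot F=a$. Choose a fixed centered polynomial $F$ with $\dot F=a$ and $\Omega_\infty(F)\le a^TV_La+\eps$. By \eqref{e:omega},
\[
\Omega_\infty(F^*)\le(1+o(1))\Omega_b(F^*)\le(1+o(1))\Omega_b(F)\le a^TV_La+\eps+o(1).
\]
The function $(F+F^*)/2$ is admissible in \eqref{e:VL}, so the parallelogram law gives $\Omega_\infty(F^*-F)\le4\eps+o(1)$. Since $\var F^*\le Cb$, \eqref{e:omega} gives the same bound for $\Omega_N(F^*-F)=N\E(\overline{F^*}-\overline F)^2$.

By (A1) and the central limit theorem for strongly mixing sequences \citep[Theorem 1.7]{ibragimov}, $\sqrt N\,\overline F\overset d\to\mathcal N(0,\Omega_\infty(F))$. Letting $\eps\to0$ proves the limit law. Finally, $J\le2N\overline g^TW\overline g$ with probability tending to one, and the right side has expectation at most $(2+o(1))M$ by \eqref{e:omega}.

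\emph{Step 3: upper bounds on the criterion when $c_1<c<\infty$.}
Write $\gamma=\gamma(c)$. Let $P(0)=0$ and $\hat\Omega(P)\le1$. With $T$ as in Lemma \ref{l:poly}(c), we have $|P|\le N^{o(1)}w$, where
\[
w\triangleq\exp\{TU_{p/T}(H/T)\},\qquad U_{p/T}\le(1+o(1))U_c .
\]
Suppose $H_\vt\ge(1+\delta)H$ with $\delta\ge0$. Integrate over the level sets $H=Tx$, using (A2) and the logarithmic growth of $U_c$. This gives
\begin{equation}\label{e:tail}
\E_\vt[w;K_T^c]\le N^{\gamma-\delta+o(1)}.
\end{equation}
First take $\vt=\vt_0$ and $\delta=0$. The function $P1_{K_T}$ has norm at most $N^{o(1)}$ in $L^2(f)$, so \eqref{e:mean} applies to it. By \eqref{e:tail} and Markov's inequality, the expectation and the sample mean of $|P|1_{K_T^c}$ are at most $N^{\gamma+o(1)}$. As $\gamma>-1/2$, we obtain
\begin{equation}\label{e:up0}
R_N(\vt_0)\le N^{\gamma+o(1)}.
\end{equation}
Next suppose $\gamma>0$. By (A4), choose $\vt'\in\Theta$ and $\delta\in(0,\gamma]$ with $H_{\vt'}\ge(1+\delta)H$. By \eqref{e:max} and the continuity of $U_c$, we have $w\le N^{o(1)}e^{H/2}$ on the sample, so $|\overline P|\le N^{o(1)}$. Also $\E_{\vt'}[w;K_T]\le C$. Thus \eqref{e:tail} gives
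\begin{equation}\label{e:up1}
R_N(\vt')\le N^{\gamma-\delta+o(1)}.
\end{equation}

\emph{Step 4: proof of (ii) and (iii).}
Let $c_1<c<\infty$. By \eqref{e:max}, choose a deterministic $T'\sim\ell$ such that $A\triangleq K_{T'}$ contains the sample with probability tending to one. Take $P_N$ from Lemma \ref{l:poly}(d). By \eqref{e:NW} and \eqref{e:max}, both $\hat\Omega(P_N)$ and $\overline{P_N}$ are at most $N^{o(1)}$. The unit ball around $\ell z_0$ lies outside $A$, so by (A2),
\begin{equation}\label{e:low}
\E_\vt[P_N;A^c]\ge N^{\gamma+H(z_0)-H_\vt(z_0)-o(1)},\qquad\vt\in\Theta.
\end{equation}

If $c<c_2$, then $\gamma<0$, and \eqref{e:up0} and \eqref{e:id} give the upper bounds in (ii). For the lower bound on $J$, write
\[
\E_{\hat\vt}[P_N;A^c]=(\E_{\hat\vt}P_N-\overline{P_N})+(\overline{P_N1_A}-\E[P_N;A])+(\E-\E_{\hat\vt})[P_N;A].
\]
By \eqref{e:R}, \eqref{e:mean} and (A2), the three terms are at most $N^{o(1)}$ times $R_N(\hat\vt)$, $N^{-1/2}$ and $|\hat\vt-\vt_0|$, respectively. Since $\hat\vt$ is consistent, \eqref{e:low} and \eqref{e:id} give $N^{\gamma-o(1)}\le R_N(\hat\vt)+N^{-1/2}$. This proves (ii). The statistic $J$ is nondecreasing in $p$, so (ii) also gives $J\ge N^{1-o(1)}$ for all $c\in[c_2,\infty]$. The claim about $J/M$ follows.

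If $c_2<c<\infty$, then $\gamma>0$. Consider the neighborhood of $\vt_0$ on which $H_\vt(z_0)<H(z_0)+\delta/2$. There, \eqref{e:low} and $P_N\ge0$ give $R_N(\vt)\ge N^{\gamma-\delta/2-o(1)}$. By \eqref{e:up1}, the minimizer lies outside this neighborhood with probability tending to one.

If $c=\infty$, Lemma \ref{l:large} shows that $\Lambda(\hat\vt)\to\min_\Theta\Lambda$ in probability. The function $\Lambda$ is continuous, and by (A4) it has no interior minimizer. This completes the proof.
\end{proof}

\begin{remark}
The threshold $c_1$ is sharp for the $J$ statistic, and $c_2$ is sharp for consistency. In (ii), the exponent of $J$ is exact, but the rate for $\hat\vt$ is only an upper bound. We do not decide what happens exactly at the two thresholds.
\end{remark}

\subsection{Weights computed from the model}
Let $\tilde\vt$ be the explicit estimator of \citet{wu}, rounded to the grid $N^{-1/2}\mathbb Z^5$. If it is undefined or outside $\Theta$, replace it by a fixed point of $\Theta$. By their central limit theorem, $\tilde\vt-\vt_0=O_P(N^{-1/2})$. Define
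\[
\vt^*\triangleq\tilde\vt+(G^T\Sigma^{-1}G)^{-1}G^T\Sigma^{-1}(\overline g-m(\tilde\vt)),\qquad
G=\partial m(\tilde\vt),\quad\Sigma=\cov_{\tilde\vt}(g(Z_1)).
\]
This formula involves no optimization, and it needs only the closed-form moments up to order $2p$. The one-step correction and the rounding are devices of Le Cam \citep[Section 5.7]{vdv}. Weights computed from the model are also used by \citet{sorensen}, for a fixed set of moments.

\begin{theorem}\label{t:eff}
Let $L\to\infty$ with $L=o(N)$, and let $p\to\infty$ at any rate. Then
\[
\sqrt N(\vt^*-\vt_0)\overset d\to\mathcal N(0,\cI^{-1}).
\]
\end{theorem}
\begin{proof}
Fix $a$ and $\eps>0$. By Lemma \ref{l:CR}, there is a fixed polynomial $F$ in $L_0\ge3$ returns with $\dot F=a$ and $0\le\Omega_\infty(F)-a^T\cI^{-1}a\le\eps$. Put
\[
\xi_N\triangleq\sqrt N\{a^T(\vt^*-\vt_0)-(\overline F-\E F)\}.
\]
First replace $\tilde\vt$ by a deterministic $\vt_N=\vt_0+O(N^{-1/2})$, and let the subscript $N$ on $\E$ and $\var$ refer to $\vt_N$. Call $P\in\cP_p$ admissible if $\E_NP=0$ and $\partial\E_\vt P=a$ at $\vt_N$. Then $a^T\vt^*=a^T\vt_N+\overline{F^*}$, where $F^*$ is the admissible polynomial of least variance.

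By (A3), we can make $F-\E_NF$ admissible by adding a centered cubic polynomial with coefficients $o(1)$. Let $S$ be the average of the $L-L_0+1$ shifts of the result that fit in a window. Then $S$ is admissible, and $L\var_NS\to\Omega_\infty(F)$ by (A1). By the Cram\'er--Rao inequality, (A5) and $L=o(N)$,
\[
L\var_NF^*\ge L\,a^T\cI_L(\vt_N)^{-1}a\to a^T\cI^{-1}a .
\]
Minimality gives $\var_N(S-F^*)=\var_NS-\var_NF^*\le(\eps+o(1))/L$. Lemma \ref{l:var} now yields $N\E_N(\overline S-\overline{F^*})^2\le\eps+o(1)$, whatever the size of $p$.

The difference $\overline S-(\overline F-\E_NF)$ consists of the cubic correction and of edge terms of order $\sqrt L/N$. It is therefore $o(N^{-1/2})$ in mean square. Also $\E_NF=\E F+a^T(\vt_N-\vt_0)+O(1/N)$. Hence $\limsup\E_N\xi_N^2\le\eps$.

To return to $\vt_0$, use (A5) and the entropy inequality $\PP(A)\le(\mathrm{KL}(\PP\|\mathbb Q)+\log2)/\log(1/\mathbb Q(A))$. They give
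\[
\limsup_N\PP(|\xi_N|>\eps^{1/4})\le C/\log(1/\eps).
\]
With probability arbitrarily close to one, $\tilde\vt$ takes one of a bounded number of values $\vt_N$. So for the actual estimator, too, the left side tends to zero with $\eps$. The central limit theorem for $\overline F$ completes the proof.
\end{proof}

\section{Numerical values}
For $r=1$ and $c\ge1/\pi$, the function $U_c$ is harmonic off $[-1,1]$ with boundary values $|x|/2$. Hence $U_c(x)=c\arccosh x+(x/\pi)\arcsin(1/x)$ for $x\ge1$, and
\[
c_1=\frac1\pi,\qquad c_2=\min_{x>1}\frac{x\,(1-\pi^{-1}\arcsin(1/x))}{\arccosh x}\approx1.196 .
\]
Increasing $r$ weakens the constraint that defines $U_c$, so $c_2$ is nonincreasing in $r$. Keeping only the constraint on $[0,1]$ gives $U_c(\cosh^2(t/2))\le ct+(1+e^{-t})/4$. Thus $c_2\ge\min_{t>0}(1+e^t)/(4t)\approx0.898$ for every $r$.

The table evaluates these bounds at three sample sizes used by \citet{wu}. The entries are leading-order values, not simulation results.
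\begin{center}
\begin{tabular}{cccc}
\toprule
$N$&25K&400K&1600K\\
\midrule
$c_1\log N$&2.5--3.2&3.2--4.1&3.6--4.5\\
$c_2\log N$&9.1--12.1&11.6--15.4&12.8--17.1\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}
With estimated weights, the method of moments has two sharp limits in the Heston model. The specification test fails beyond order $c_1\log N$, and consistency fails beyond order $c_2\log N$. With closed-form weights there is no such limit, and moments alone attain the Cram\'er--Rao bound. It remains to find the exact rate of $\hat\vt$ between the thresholds, and to treat bandwidths that grow like a power of $N$ and models with jumps in the variance.

\appendix
\section*{Appendix A: Properties of the returns}
We prove Proposition \ref{p:model}. Constants are uniform over a compact neighborhood of $\Theta$.

\emph{(A1).} The generator of $v$ has the Laguerre polynomials as a complete orthogonal system of eigenfunctions, with eigenvalues $0,-k,-2k,\dots$. So $v(0)$ and $v(jh)$ have maximal correlation $e^{-kjh}$. The Markov property transfers this bound to the returns; compare \citet{genon}.

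\emph{(A2).} Exponential tails for a single return go back to \citet{dragulescu}. We need a joint and uniform version. For $u\in\mathbb C^L$, let $u(t)=u_{L-j}$ on $[jh,(j+1)h)$, and solve
\begin{equation}\label{e:ric}
\psi'=\mathcal R(u(t),\psi),\quad\psi(0)=0,\qquad
\mathcal R(u,\psi)\triangleq\tfrac12\sigma_v^2\psi^2+(\rho\sigma_vu-k)\psi+\tfrac12(u^2-u).
\end{equation}
Put $\Psi(u)=\psi(Lh)$ and $\Phi(u)=\mu h\sum_ju_j+k\theta\int_0^{Lh}\psi$. Suppose the solution for $\Re u$ exists on $[0,Lh]$. Then the affine transform formula \citep[Theorem 3.3]{filipovic}, applied period by period, gives
\[
\E_\vt[e^{u\cdot Z_1}\mid v(0)=v]=e^{\Phi(u)+v\Psi(u)}.
\]
The law of $v(0)$ is gamma with rate $\beta=2k/\sigma_v^2$ and shape $\alpha=\beta\theta$. Let $D_\vt$ be the set of real $u$ for which the solution exists and $\Psi(u)<\beta$. Then
\begin{equation}\label{e:mgf}
\E_\vt e^{u\cdot Z_1}=e^{\Phi(u)}(1-\Psi(u)/\beta)^{-\alpha},\qquad\Re u\in D_\vt.
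\end{equation}
Define $H_\vt(z)\triangleq\sup_{u\in D_\vt}u\cdot z$.

For large real $|u|$ we have $\mathcal R=\frac12(\sigma_v\psi+\rho u-k/\sigma_v)^2+\frac12(1-\rho^2)u^2+O(|u|)$, so every solution explodes in time $O(1/|u|)$. Thus $D_\vt$ is bounded. For bounded $u$, we have $\mathcal R>0$ when $|\psi|$ is large. Hence the solutions with $\Psi(u)\le\beta$ are uniformly bounded, and the corresponding pairs $(\vt,u)$ form a compact set.

Since $\mathcal R$ is jointly convex, the comparison principle shows that $D_\vt$ and $\Psi$ are convex. As $\Psi(0)=0$, it follows that $u\cdot\nabla\Psi(u)\ge\beta$ on $\partial D_\vt$. So $\partial D_\vt$ is smooth and varies continuously with $\vt$, and $H$ has the stated properties.

Let $u\in\overline{D_\vt}$ and $\xi\in\R^L$. Let $\Delta(t)$ be the solution for $u$ minus the real part of the solution for $u+i\xi$. For real scalars,
\[
\Re\,\mathcal R(u+i\xi,x+iy)=\mathcal R(u,x)-\tfrac12(\sigma_vy+\rho\xi)^2-\tfrac12(1-\rho^2)\xi^2 .
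\]
Therefore $\Delta\ge0$ and $\Delta'\ge\xi(t)^2/C-C\Delta-C\Delta^2$. Take a period on which $\xi(t)^2\ge|\xi|^2/L$. On its second half, this inequality forces $\Delta\ge\min(|\xi|^2,|\xi|)/C$. Afterwards, it keeps $\Delta\ge\min(|\xi|^2,1)/C$. Consequently
\begin{equation}\label{e:decay}
\Re\Phi(u+i\xi)\le\Phi(u)-\frac{\min(|\xi|^2,|\xi|)}C,\qquad
\Re\Psi(u+i\xi)\le\Psi(u)-\frac{\min(|\xi|^2,1)}C .
\end{equation}

For the upper bounds, note that \eqref{e:ric} and its $\vt$-derivatives have the form $x'=A(t)x+B(t)$ with $\Re A\le C$. Hence $\psi$, $\partial\psi$ and $\partial^2\psi$ grow at most polynomially in $\xi$. For $u\in(1-\eps)\overline{D_\vt}$ we have $|1-\Psi(u+i\xi)/\beta|\ge\eps$. Fourier inversion of \eqref{e:mgf} along $u+i\R^L$, with \eqref{e:decay}, gives $|\partial^jf_\vt(z)|\le C_\eps e^{-u\cdot z}$. Now optimize over $u$.

For the lower bound, let $u\in\partial D_\vt$ maximize $u\cdot z$. Then $z=t\nabla\Psi(u)$ with $t\asymp|z|$. Given $v(0)=v\in[t,t+1]$, the density at $z$ equals
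\[
\frac{e^{\Phi(u)+\beta v-H_\vt(z)}}{(2\pi)^L}\int e^{\Phi(u+i\xi)-\Phi(u)+v(\Psi(u+i\xi)-\Psi(u))-i\xi\cdot z}\,d\xi .
\]
By \eqref{e:decay}, the region $|\xi|>1$ contributes $O(e^{-t/C})$ to the integral. In the rest, substitute $\xi=x/\sqrt t$ and let $t\to\infty$ along any sequence on which $(\vt,u)$ converges. The integrand is dominated by $e^{-|x|^2/C}$ and tends to $e^{-x^T\nabla^2\Psi(u)x/2}$. So the integral is at least $t^{-L/2}/C$ for large $t$. Integrating over $v\in[t,t+1]$ gives $f_\vt(z)\ge t^{\alpha-1-L/2}e^{-H_\vt(z)}/C$. For bounded $z$, it suffices that $f_\vt(z)$ is jointly continuous and, as a mixture of normal densities, positive.

\emph{(A3).} Put $\tilde h=(1-e^{-kh})/k$ and $A=\rho\sigma_v-\sigma_v^2/(4k)<0$. The formulas in Section 2.2 of \citet{wu} can be written as
\begin{gather*}
\cov(y_1,y_2)=-\tfrac12\theta A\tilde h^2,\qquad\cov(y_1,y_3)=e^{-kh}\cov(y_1,y_2),\qquad\var(y_1)=\theta h-\theta A\frac{h-\tilde h}k,\\
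\cov((y_1-\E y_1)^2,y_2)=-\frac{\theta\tilde h}{2k}\Big\{\frac{\sigma_v^2\tilde h}2+A\Big(2A-\frac{\sigma_v^2}{2k}\Big)(\tilde h-he^{-kh})\Big\}.
\end{gather*}
They determine $k$, $\theta A$, $\theta$ and $\sigma_v^2$ in turn, because the coefficient of $\sigma_v^2$ in braces is positive. Then $A$ gives $\rho$, and $\E y_1=(\mu-\theta/2)h$ gives $\mu$. So $m_3$ has a smooth left inverse, and (A3) follows by compactness.

\emph{(A4).} The function $x=\sigma_v^2\psi$ solves $x'=\frac12x^2+(\rho\sigma_vu-k)x+\frac12\sigma_v^2(u^2-u)$, and $D_\vt=\{x(Lh)<2k\}$. Let $t=2k-\rho\sigma_v>k$. Define $\vt'$ by increasing $k$ by a small $\eps$, decreasing $\sigma_v^2$ by $2t\eps$, and keeping $\rho\sigma_v$ fixed. The new right side at $x+\eps$, minus the old one at $x$, is
\[
\eps(2ku-tu^2-k)-\eps^2/2<0 .
\]
So the new solution is at most $x+\eps$. For $u\in\overline{D_\vt}$ it ends below $2(k+\eps)$. The compact set $\overline{D_\vt}$ thus lies in the open set $D_{\vt'}$, which gives (A4).

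\emph{(A5).} Now put $x=v/\sigma_v^2$, so that $dx=(\alpha/2-kx)dt+\sqrt x\,dw^v$ with $\alpha>1$. The variable $B=\int_0^hdt/x$ is integrable, and It\^o's formula gives
\[
\tfrac12(\alpha-1)B=\log\frac{x(h)}{x(0)}+kh-\int_0^h\frac{dw^v}{\sqrt x}.
\]
By the Burkholder--Davis--Gundy inequality, $B\in L^j$ implies $B\in L^{2j}$. So $B$ has all moments. The same holds for $1/X_i$, where $X_i=\int_{(i-1)h}^{ih}x\,dt$, because $1/X_1\le B/h^2$. Given the path of $x$, the returns are independent and normal, with variances $(1-\rho^2)\sigma_v^2X_i$ and means
\[
\mu h-\sigma_v^2X_i/2+\rho\sigma_v\{x(ih)-x((i-1)h)-\alpha h/2+kX_i\}.
\]
By Girsanov's theorem, the log-likelihood $l_n$ of this path and the $n$ returns is a sum of $n+1$ terms. Each is a finite linear combination of statistics with bounded moments of all orders, with coefficients smooth in $\vt$. The gradients of the terms are martingale differences. Hence $\|\partial l_n\|_{L^4}\le C\sqrt n$ and $\|\partial^2l_n\|_{L^2}\le Cn$, and the divergence for the complete data is at most $Cn|\vt-\vt_0|^2$. Discarding $x$ can only reduce the divergence.

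The density $f$ of $n$ returns satisfies $\partial f/f=\E_\vt[\partial l_n\mid y]$ and $\partial^2f/f=\E_\vt[\partial^2l_n+\partial l_n\partial l_n^T\mid y]$. So $|\cI_n|\le Cn$, and
\[
|\partial\cI_n|\le C\,\E_\vt\big[|\partial^2f/f|\,|\partial f/f|+|\partial f/f|^3\big]\le Cn^{3/2}.\qquad\square
\]

\section*{Appendix B: Polynomial inequalities}
We use the following facts from \citet[Sections I.1, I.4, I.5 and Theorems IV.1.10--11]{saff}. On $\mathcal E$, and likewise on $\R$, the convex field $q/2$ has a unique equilibrium measure $\nu_c$ of mass $c$. Its support is an interval $[x_-,x_+]$. For some constant $\omega$, the function $\omega+\int\log|x-t|\,d\nu_c(t)$ is continuous on $\mathbb C$, is at most $q/2$ on the underlying set, and equals $q/2$ on the support. For the set $\mathcal E$, the maximum principle identifies this function with $U_c$. For the set $\R$, write $x_\pm=x_0\pm R$. The endpoints then satisfy
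\[
\int_0^\pi q'(x_0+R\cos\phi)\,d\phi=0,\qquad\frac R{2\pi}\int_0^\pi q'(x_0+R\cos\phi)\cos\phi\,d\phi=c .
\]

\begin{proof}[Proof of Lemma \ref{l:U}]
The first endpoint equation shows that $q'$ changes sign at $\phi=\pi-2\tau$. The second gives $R=4c\tau/\sin2\tau$. Thus
\[
x_+=4c\tau\cot\tau=c/c_1,\qquad r|x_-|=4c(\tfrac\pi2-\tau)\cot(\tfrac\pi2-\tau)\le x_+,
\]
since $t\cot t$ is decreasing. For $c\le c_1$ the support therefore lies in $\mathcal E$, so the two equilibrium measures agree and $U_c\le q/2$ on $\R$. The inequality is strict for $x>x_+$, because $U_c$ is strictly concave there and $U_c(x_+)=x_+/2$. In particular $\gamma(c_1)=-1/2$.

Let $\mathfrak g$ be the Green function of $\mathbb C\setminus\mathcal E$ with pole at infinity. The definition of $U_c$ and the maximum principle give, for $c<c'$,
\[
c\,\mathfrak g\le U_c\le\tfrac12+c\,\mathfrak g,\qquad U_c+(c'-c)\mathfrak g\le U_{c'}\le(c'/c)U_c .
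\]
Hence $\gamma$ is continuous and tends to infinity. If $\gamma(c)$ is attained at some $x>1$, then $\gamma(c')>\gamma(c)$ because $\mathfrak g(x)>0$. If it is attained at $x=1$, the same follows because $U_c$ increases on $[1,\infty)$ and $\mathfrak g(x)/(x-1)\to\infty$ as $x\downarrow1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:poly}]
We bound polynomials by restricting them to lines, and we build extremal ones from linear forms. This follows the unweighted theory of \citet{kroo}.

(a) Let $H(z)=1$ and $\|P\|_{(T)}=1$. Since $H(xz)\le q(x)$, the subharmonic function $T^{-1}\log|P(xTz)|$ is at most $q/2$ on $\mathcal E$. It is therefore at most $U_c(x)$.

(b) On a convex body of minimal width $\varrho$, Markov's inequality states that $\max|\nabla P|\le4p^2\varrho^{-1}\max|P|$ \citep{wilhelmsen}. Let $T\ge1$, and for each $z\in K_T$ apply it on $K_{\max(H(z),1)}$. It shows that $|P|e^{-H/2}$ is Lipschitz on $K_T$, with constant $Cp^2\|P\|_{(T)}$.

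Partition $\R^L$ into cubes of side $1/(C'p^2)$, with $C'$ a large constant. As $K_T$ is a dilate of a fixed convex body, each of its points is within $C/(C'p^2)$ of a cube contained in $K_T$. So there is a cube $Q\subset K_T$ such that
\begin{equation}\label{e:cube}
|P|\ge\tfrac34\|P\|_{(T)}e^{H/2}\quad\text{on }Q .
\end{equation}
For $T\le\ell$, (A2) gives $\PP(Z_1\in Q)\ge N^{-o(1)}e^{-H_Q}$, where $H_Q=\inf_QH$. This proves (b).

(c) Fix $\eps>0$, put $T=(1-\eps)\ell$, and assume $P(0)=0$. By the Lipschitz bound, $|P|\le\frac14\|P\|_{(T)}$ on the cube $Q_0$ that contains the origin. Let $j=b\lceil\ell^2\rceil$. For each cube $Q\subset K_T$, let $n_Q$ count the indices $i\le N-j$ with $Z_i\in Q$ and $Z_{i+j}\in Q_0$. By (A1) and Lemma \ref{l:var},
\[
\E n_Q\ge N^{1-o(1)}e^{-H_Q}\ge N^{\eps-o(1)},\qquad\var n_Q\le Cj\,\E n_Q .
\]
There are $N^{o(1)}$ cubes. By Chebyshev's inequality, with probability tending to one, $n_Q\ge\E n_Q/2$ for all of them. For the cube in \eqref{e:cube} this gives
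\[
\sum_i(d_i-d_{i+j})^2\ge\tfrac14n_Qe^{H_Q}\|P\|_{(T)}^2\ge N^{1-o(1)}\|P\|_{(T)}^2 .
\]
On the other hand, $d_i-d_{i+b}$ is the difference of two consecutive block sums in \eqref{e:NW}. By telescoping, the left side is at most $4Nb\lceil\ell^2\rceil^2\hat\Omega(P)$. Letting $\eps\to0$ slowly proves (c).

(d) Choose $z_1$ with $H(z_1)=1$ and $H(-z_1)=r$. Choose $u$ so that $-ru$ is a subgradient of $H$ at $-z_1$. Then $u\cdot z_1=1$, and $-ru\cdot z\le H(z)$ for all $z$. Replacing $z$ by $-z$ gives $u\cdot z\le H(-z)/r\le H(z)$. Hence
\[
q(u\cdot z)\le H(z)\quad\text{for all }z .
\]
Choose $\lfloor p/2\rfloor$ points $t_j\in\mathcal E$ such that $(2/\ell)\sum_j\delta_{t_j}\to\nu_c$ weakly. Put $\pi_N(x)=e^{\ell\omega}\prod_j(x-t_j)^2$. Then $\ell^{-1}\log\pi_N\to U_c$ locally uniformly on $(1,\infty)$. Also $\ell^{-1}\log\pi_N\le U_c+o(1)$ uniformly on compact sets. To see this, truncate the logarithmic kernel from below, and use Dini's theorem and the continuity of $U_c$.

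Since $\gamma(c)>-1/2\ge U_c(1)-1$, the maximum defining $\gamma(c)$ is attained at some $x_*>1$. Then $P_N(z)=\pi_N(u\cdot z/\ell)$ and $z_0=x_*z_1$ have the required properties.
\end{proof}

\section*{Appendix C: Orders larger than $\log N$}
We prove Lemma \ref{l:large}. Here $\eta\ell\le T\le\ell$, and every power of $N$ is $e^{o(p)}$. Fix a small $\eps>0$. We use Chebyshev's bound: a polynomial of degree $p$ that is bounded by one on $[-1,1]$ is bounded by $|2x|^p$ outside that interval.

\emph{The sample is dense in $K_{(1-\eps)T}$.}
Take a grid of cubes of side $1/p$. By (A2), each cube in $K_{(1-\eps)T}$ has probability at least $N^{-1+\eps\eta-o(1)}$. Split the sample into $\lceil\ell^2\rceil$ blocks, separated by gaps of the same length. By Lemma \ref{l:var}, a block misses a given cube with probability at most $1/2$. By (A1), the probability that all blocks miss it is smaller than any power of $1/N$. So, with probability tending to one, every such cube contains a sample point.

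\emph{Upper bound.}
Let $\overline P=0$ and $\hat\Omega(P)\le1$. Telescoping the block sums in \eqref{e:NW} gives $\max_i|P(Z_i)|\le4N^2$.

Each point of $K_{(1-2\eps)T}$ is the center of a cube of side $\eps T/C$ inside $K_{(1-\eps)T}$. Rescale this cube to $[-1,1]^L$, so that the grid has mesh $o(1/p)$. Let $B$ be the maximum of $|P|$ on $[-\frac12,\frac12]^L$. Then $|P|\le4^pB$ on the whole cube. Fix $\eps'>0$, let $n=\lceil\eps'p\rceil$, and put $\tilde P=P\prod_j(1-x_j^2)^n$.

The maximum of $|\tilde P|$ on the cube is at least $(3/4)^{Ln}B$. It is therefore attained at a point where every $1-x_j^2\ge(3/4)^L4^{-1/\eps'}$. Near this point, Bernstein's inequality gives $|\nabla\tilde P|\le C_{\eps'}p\max|\tilde P|$. So $|\tilde P|\ge\frac12\max|\tilde P|$ at some sample point, and
\[
B\le2(4/3)^{Ln}\max_i|P(Z_i)| .
\]
This shows that $\hat\Omega$ is invertible. As $\eps'$ is arbitrary, it also shows that $|P|\le e^{o(p)}$ on $K_{(1-2\eps)T}$.

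Put $T'=(1-3\eps)T$ and $t=\|z\|/T'$. Write $z=tT'(x-x')$ with $x,x'\in K_1$. If $t\ge r/\eps$, the segment from $T'x'$ to $T'(x-x'/t)$ lies in $K_{(1-2\eps)T}$. Stretching it from its first endpoint by the factor $t$ reaches $z$. Hence $|P(z)|\le e^{o(p)}(4t)^p$. If $t<r/\eps$, Chebyshev's bound on a line through the origin gives $|P(z)|\le C_\eps^p$. By (A2), $\E_\vt H_\vt^p\le C_\eps\{p/(e(1-\eps))\}^p$. Since $\|z\|\le\Lambda(\vt)H_\vt(z)$ and $p/T\to\infty$, we get
\[
R_N(\vt)\le e^{o(p)}\Big(\frac{4p\Lambda(\vt)}{e(1-\eps)(1-3\eps)T}\Big)^p .
\]

\emph{Lower bound.}
With probability tending to one, at most $p^Le^{-\eps T/2}$ sample points lie outside $K_{(1+\eps)T}$. By counting dimensions, they are zeros of a nonzero polynomial $S$ of degree $n\le Lp\,e^{-\eps T/(2L)}$. In particular $(n+1)\log p=o(p)$.

Scale $S$ so that its largest coefficient has modulus one. Then $|S|\le e^{o(p)}$ on $K_{(1+\eps)T}$. Let $Q$ be a unit cube at distance $O(p)$ from the origin. Expanding $S$ in Legendre polynomials on $Q$ bounds its coefficients by $p^{C(n+1)}\|S\|_{L^2(Q)}$. Hence $\int_QS^2\ge e^{-o(p)}$.

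Choose $z_\vt$ with $H_\vt(z_\vt)=1$ and $\|z_\vt\|=\Lambda(\vt)$. Choose $u$ with $u\cdot z_\vt=\Lambda(\vt)$ and $|u\cdot z|\le\|z\|$ for all $z$. Then $u\cdot K_1\subset[t,t+1]$ for some $t\in[-1,0]$. Let $\mathsf T$ be the Chebyshev polynomial of degree $\lfloor p/2\rfloor-n$, and set
\[
P(z)=S(z)^2\,\mathsf T\Big(\frac{2u\cdot z}{(1+\eps)T}-2t-1\Big)^2 .
\]
On the sample, $0\le P\le e^{o(p)}$, so $\overline P$ and $\hat\Omega(P)$ are at most $e^{o(p)}$. On the unit cube around $pz_\vt$, the factor $\mathsf T^2$ is at least $e^{-o(p)}\{4p\Lambda(\vt)/((1+\eps)T)\}^p$, and $f_\vt\ge e^{-p-o(p)}$. Therefore
\[
R_N(\vt)\ge e^{-o(p)}\Big(\frac{4p\Lambda(\vt)}{e(1+\eps)T}\Big)^p .
\]
Both bounds are uniform in $\vt$, and $\eps$ is arbitrary.\hfill$\square$

\section*{Appendix D: Extensions to other affine stochastic volatility models}
Let the log price be a sum of finitely many independent Heston components, each with parameters in the region of Section 2.1. We may also add an independent compound Poisson process with positive rate and nondegenerate normal jumps. This class includes the Bates model and the multi-factor Heston model. We check that it satisfies (A1), (A2), (A4) and (A5).

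Property (A1) holds with the smallest mean reversion rate. For (A2), define
\[
H_\vt(z)=\min\Big\{\sum_jH_\vt^{(j)}(z_j):\sum_jz_j=z\Big\},
\]
where $H^{(j)}_\vt$ belongs to component $j$. The upper bounds pass to the convolution with a larger $\eps$, since the jump law and its parameter derivatives have all exponential moments. For the lower bound, restrict the convolution to unit neighborhoods of an optimal splitting and to the event of no jump. For (A4), perturb every component as in Appendix A. For (A5), take as complete data those of all the components, together with the jump times and sizes.

Only identification remains, and for these models we assume it: (A3) holds with some fixed order and window length in place of three. Theorem \ref{t:main} then holds for windows at least that long, with the same formulas for $c_1$ and $c_2$. Theorem \ref{t:eff} holds with $\tilde\vt$ obtained by rounding the unweighted minimum distance estimator based on the identifying moments.

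\end{document}
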